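# Exponential Instability of Deep State-Space Matérn Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the long-time behaviour of the deep Matérn process, a state-space deep Gaussian process whose log length scale is an Ornstein–Uhlenbeck process. Its drift matrix is Hurwitz at every instant, and its parent processes are stationary. Nevertheless, we prove that for every choice of hyperparameters the process grows exponentially almost surely once the smoothness $\alpha$ is large enough, at a rate of exact order $\alpha$. We also prove that every $\alpha\ge1$ is unstable for some hyperparameters, so that only the exponential kernel is always stable. The main tool is a finite-horizon lower bound on the Lyapunov exponent whose error is logarithmic in the horizon and independent of the state dimension.

## 1 Introduction

A Matérn Gaussian process (GP) of smoothness $\nu=\alpha+1/2$ solves a linear stochastic differential equation (SDE) of dimension $\alpha+1$ (Hartikainen and Särkkä, 2010). Zhao et al. (2021) build state-space deep GPs (DGPs) by letting other GPs drive the length scale and magnitude in this SDE. Their deep Matérn process is a Markovian counterpart of the batch DGPs built on the covariance function of Paciorek and Schervish (2006).

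A temporal prior is also used for extrapolation, so it is natural to ask whether it settles into a stationary regime. The batch construction stays bounded in probability, because its conditional variance is a fixed multiple of the squared magnitude. For the state-space construction, Zhao et al. (2021) observe that the drift matrix is Hurwitz, and Zhao (2021) treats the existence and uniqueness of solutions. Other theory for DGPs concerns growing depth (Dunlop et al., 2018) or growing data on a bounded domain (Osborne and Teckentrup, 2023). To our knowledge, the long-time question has not been studied.

Random switching between suitably chosen Hurwitz matrices can be unstable (Benaïm et al., 2014; Lawley et al., 2014), and the fast-switching regime has been analysed in detail (Monmarché and Strickler, 2023). Here, however, the matrices are prescribed, the modulation is unbounded, and our main regime has a fixed time scale and a growing dimension. Arguments in the style of Furstenberg (1963) compare the top Lyapunov exponent with the average exponent. In our model the average is of order $-\sqrt\alpha$, so a quantitative gap is needed. Gap estimates such as those of Atnip et al. (2023) use noise in every matrix entry, whereas we have a single scalar noise.

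Our approach uses the fact that a change of length scale is a rank-one perturbation of the drift. We deduce that one matrix element of the flow is supermultiplicative up to a polynomial factor. The argument adapts the strong anticoncentration inequality of Kane (2012, Lemma 9), and it plays the role that the avalanche principle plays in Goldstein and Schlag (2001). The initial growth comes from complexifying a parameter, in the spirit of Herman (1983).

The paper makes three contributions. 1) We prove a finite-horizon lower bound on the Lyapunov exponent that is uniform in the dimension (Corollary 1). 2) We show that for all hyperparameters the exponent is positive and of order $\alpha$ when $\alpha$ is large (Theorem 1). 3) We show that every $\alpha\ge1$, including the Matérn 3/2 model used in the experiments of Zhao et al. (2021), is unstable for some hyperparameters (Theorem 2).

## 2 Deep Matérn Processes

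### 2.1 The Model and Its Lyapunov Exponent

Fix an integer $\alpha\ge0$, and put $d=\alpha+1$ and $a=\sqrt{2d-1}$. Let $u$ be a centred stationary Ornstein–Uhlenbeck (OU) process with covariance $\varsigma^2e^{-|t-t'|/\tau}$, where $\varsigma,\tau>0$ are the hyperparameters. The length scale is $e^{u}$, and we write $\kappa=ae^{-u}$. The magnitude $\sigma$ is either a positive constant or the exponential of an independent stationary OU process.

The state $\mathbf f=(f,Df,\dots,D^\alpha f)^\top$ solves
$$
\mathrm d\mathbf f=\mathbf A(\kappa)\,\mathbf f\,\mathrm dt+c_\alpha\,\sigma\,\kappa^{\alpha+1/2}\,\mathbf e\,\mathrm dW. \tag{1}
$$
Here $c_\alpha>0$ is a constant, $\mathbf e=(0,\dots,0,1)^\top$, and the Wiener process $W$ is independent of $(u,\sigma,\mathbf f(0))$. The matrix $\mathbf A(\kappa)$ is the companion matrix of $(z+\kappa)^d$. It has ones on the superdiagonal, and its last row has entries $-\binom dj\kappa^{d-j}$ for $j=0,\dots,d-1$.

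This is the model DGP-2 of Zhao et al. (2021) with the wrapping function $g=\exp$. Their displayed last row has $\alpha$ in place of $\alpha+1$. We use the standard form, which matches the dimension of the state.

Let $\Phi(t,s)$ be the transition matrix of $\mathbf x'=\mathbf A(\kappa)\mathbf x$. By the Furstenberg–Kesten theorem, the top Lyapunov exponent
$$
\gamma_\alpha=\lim_{t\to\infty}t^{-1}\,\mathbb E\log\|\Phi(t,0)\|
$$
exists and is also the almost sure limit of $t^{-1}\log\|\Phi(t,0)\|$. Its sign decides the behaviour of the prior, as we verify in Appendix A.

**Proposition 1.** *If $\gamma_\alpha<0$, then (1) has a stationary solution, which attracts every solution. If $\gamma_\alpha>0$, then for every initial condition*
$$
\lim_{n\to\infty}\frac1n\log\sup_{n\le t\le n+1}|f(t)|=\gamma_\alpha\quad\text{almost surely.}
$$
*In particular, there is then no stationary solution.*

### 2.2 An Integral Form of the Drift

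To treat all dimensions at once, we identify $\mathbf x=(x_0,\dots,x_{d-1})^\top$ with the polynomial
$$
\Psi(b)=\sum_{j<d}\binom{d-1}{j}b^{d-1-j}x_j .
$$
The vector $\mathbf e$ corresponds to the constant $1$.

**Lemma 1.** *The equation $\mathbf x'=\mathbf A(\kappa)\mathbf x$ is equivalent to $\partial_t\Psi(b)=d\int_\kappa^b\Psi-b\,\Psi(b)$.*

*Proof.* Put $x_d=-\sum_{j<d}\binom dj\kappa^{d-j}x_j$ and $Q(b)=\sum_{j\le d}\binom djb^{d-j}x_j$. By Pascal's rule, $\mathbf A(\kappa)\mathbf x=(x_1,\dots,x_d)^\top$ corresponds to $Q-b\Psi$. Moreover, $Q'=d\,\Psi$ and $Q(\kappa)=0$. ∎

We now rescale time by $d$. Set $\varepsilon=1/d$, $V_t=u(t/d)$ and $K_t=ae^{-V_t}$. The equation becomes
$$
\partial_t\Psi=\mathcal A_{K_t}\Psi,\qquad (\mathcal A_k\Psi)(b)=\int_k^b\Psi-\varepsilon b\,\Psi(b). \tag{2}
$$
Let $U(t,s)$ be its propagator. Our main object is the scalar
$$
G(t,s)=\big(U(t,s)1\big)(K_t).
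$$
We write $X_t=\log|G(t,0)|$. Since $|G(t,0)|\le(1+K_t)^{d-1}\|\Phi(t/d,0)\|$, we have
$$
\gamma_\alpha\ge d\,\limsup_{t\to\infty}\mathbb EX_t/t. \tag{3}
$$

Equation (2) makes sense on entire functions, for every continuous complex path $K$ and every $\varepsilon\in[0,1]$. Indeed, let $\Omega\subset\mathbb C$ be compact and convex, and let $\|\cdot\|_\Omega$ denote the supremum norm on $\Omega$ and the associated operator norm. For $k\in\Omega$ we have
$$
\|\mathcal A_k\|_\Omega\le\beta_\Omega:=\operatorname{diam}\Omega+\varepsilon\max_{b\in\Omega}|b|.
$$
Hence the Picard series converges, and
$$
\|U(t,s)-\mathrm{Id}\|_\Omega\le e^{\beta_\Omega(t-s)}-1\quad\text{whenever }K([s,t])\subset\Omega. \tag{4}
$$
For real paths we also need a sharper bound.

**Lemma 2.** *Let $\lambda\in\mathbb C$ and $p>0$. Suppose that $\partial_t\Psi=\lambda\int_{K_t}^b\Psi-\varepsilon b\Psi$ on a real interval which contains the path $K$ and on which $\varepsilon b\ge0$. Put $[\Psi]_t=\sup_b|\Psi_t(b)|e^{-p|b-K_t|}$, with $b$ ranging over that interval. If $\omega$ is the oscillation of $K$ on $[s,t]$, then*
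$$
[\Psi]_t\le[\Psi]_s\exp\big(|\lambda|(t-s)(\omega+1/p)+p\,\omega\big).
$$

*Proof.* Let $\Lambda=K([s,t])$ and $w(b)=e^{p\operatorname{dist}(b,\Lambda)}$. For $k\in\Lambda$ we have
$$
\Big|\int_k^bw\Big|\le(\omega+1/p)\,w(b),\qquad w(b)\le e^{p|b-k|}\le e^{p\omega}w(b).
$$
The term $-\varepsilon b\Psi$ generates a contraction. Variation of constants and Grönwall's inequality for $\sup|\Psi|/w$, taken over bounded subintervals containing $\Lambda$, give the claim. ∎

## 3 A Finite-Horizon Lower Bound

In this section we show that $\mathbb EX_T$ at a single horizon $T$ bounds $\gamma_\alpha$ from below. First we record two properties of analytic functions (Lemma 3). Then we show that $|G|$ is almost supermultiplicative with high probability (Lemma 4). Finally we take expectations and double the horizon repeatedly (Corollary 1).

### 3.1 Preliminaries

**Lemma 3.** *Let $N\ge1$ be an integer, $R\ge1$ and $z_0\in\mathbb R$. Let $F$ be analytic with $|F|\le e^N$ on the disc $|z-z_0|\le20R$.*

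*(i) For $y\ge1$, we have $|F'|\le y(|F|+2e^{-N})$ on $[z_0-R,z_0+R]$, outside a set of measure at most $2N^2/y$.*

*(ii) For an interval $I\subset[z_0-R/2,z_0+R/2]$, at every point within distance $|I|/(2N^2)$ of $I$ we have*
$$
|F'|\le6N^2|I|^{-1}\Big(\sup_I|F|+e^{-N}\Big)+e^{-N}.
$$

*Proof.* Let $P$ be the Taylor polynomial of degree $N$ at $z_0$. Cauchy's estimates give $|F-P|\le e^{-N}$ for $|z-z_0|\le2R$, and hence $|F'-P'|\le e^{-N}$ for $|z-z_0|\le R$.

For (i), we may assume $P\not\equiv0$. Then $|P'|\le y|P|$ at every point whose distance from the zeros of $P$ is at least $N/y$.

For (ii), Markov's polynomial inequality gives $\|P^{(j)}\|_I\le(2N^2/|I|)^j\|P\|_I$. Expanding $P'$ about the nearest point of $I$ gives $|P'|\le 2eN^2|I|^{-1}\|P\|_I$ in the stated neighbourhood. ∎

Throughout this section we fix $\varsigma$ and an upper bound $\bar\tau$ for $\tau$. Constants $C$ and the meaning of "large" depend only on $\varsigma$ and $\bar\tau$, and **not on $d$**. Constants $C_d$ may also depend on $d$.

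Let $L\ge1/\tau$ be a large integer. The OU process $V$ has rate $\theta=1/(\tau d)$, so that
$$
\theta\le L,\qquad 1/\bar\tau\le a^2\theta\le2L. \tag{5}
$$
Let $\mathcal E_L$ be the event that
$$
|V_s|\le\log L\quad\text{and}\quad a|V_s-V_{s'}|\le L|s-s'|^{1/3}\qquad\text{for all }s,s'\in[0,2L].
$$
The probability of its complement decays faster than any power of $L$. For the first condition, cover $[0,2L]$ by at most $2L^2+1$ intervals of length $1/\theta$, and use the Gaussian tail of the supremum on each. For the second, note that $\mathbb E[a^2(V_s-V_{s'})^2]\le4\varsigma^2L|s-s'|$. The Hölder seminorm on $[0,2L]$ is therefore sub-Gaussian with scale $CL^{2/3}$.

On $\mathcal E_L$ we have $|K_s-K_{s'}|\le L^2|s-s'|^{1/3}$ and $\varepsilon K_s\le L$. Let $\Omega$ be the closed disc of radius $L^4$ centred at $K_0$. Then $\beta_\Omega\le4L^4$, and (4) gives, for $0\le s\le s'\le 2L$,
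$$
\|U(s',s)\|_\Omega\le e^{8L^5},\qquad\text{and}\qquad \tfrac12\le G(s',s)\le2\ \text{ if } s'-s\le L^{-5}. \tag{6}
$$
The first bound also holds for every complex path in $\Omega$.

### 3.2 Almost Supermultiplicativity

**Lemma 4.** *Let $L\ge1/\tau$ be a large integer, and let $r$ and $t-r$ lie in $[1/L,L]$. Outside an event of probability at most $L^{-10}$, the following holds. If $|G(t,r)|\ge e^{-L}$ and $|G(r,0)|\ge e^{-L}$, then*
$$
|G(t,r)\,G(r,0)|\le L^{C}|G(t,0)| \tag{7}
$$
*and*
$$
\|\Phi(r/d,0)\mathbf e\|\le L^{C_d}|G(r,0)|. \tag{8}
$$

*Proof.* Put $\delta=L^{-5}$ and $N=L^6$. Write
$$
\Psi_s=U(s,0)1,\qquad \psi(s)=G(s,0)=\Psi_s(K_s),\qquad \varphi(s)=G(t,s).
$$
A derivative of $G(t,0)$ with respect to the path is a weighted integral of $\varphi\psi$. Step 1 bounds such derivatives. Steps 2 and 3 show that $\psi$ and $\varphi$ are nearly constant just to the right of $r$, so that the integral cannot cancel.

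By (5), the Gaussian variable $a(V_r-V_{r-\delta})$ has variance at least $\varsigma^2\delta/\bar\tau$. Its modulus is thus at least $L^{-15}$, outside an event of probability $CL^{-25/2}$. Hence the event
$$
\mathcal E=\mathcal E_L\cap\{|K_r-K_{r-\delta}|\ge L^{-16}\}
$$
has probability at least $1-L^{-12}$.

*Step 1: a derivative bound.* Let $J\subset[s_1,s_2]\subset[0,t]$ be deterministic intervals with $|J|\le\delta$, and let $h$ be the tent function of height one on $J$. We claim that on $\mathcal E$, outside an event of probability $L^{-110}$,
$$
\Big|\int_Jh(s)\,e^{-V_s}\,G(s_2,s)\,G(s,s_1)\,\mathrm ds\Big|\le\frac{L^{123}}{|J|}\big(|G(s_2,s_1)|+2e^{-N}\big). \tag{9}
$$

The Cameron–Martin norm $\rho$ of $h/a$ with respect to $V$ is given by
$$
\rho^2=\frac1{2\varsigma^2a^2\theta}\int(h'^2+\theta^2h^2).
$$
By (5), we have $L^2/\varsigma\le\rho\le1/|J|$. Write $V=V^\perp-\xi h/(a\rho)$, where $\xi$ is standard normal and independent of $V^\perp$. Condition on $V^\perp$, and let $F(z)$ be the value of $G(s_2,s_1)$ for the path $a\exp(-V^\perp+zh/(a\rho))$. The function $F$ is entire.

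The operator $\partial_k\mathcal A_k$ has rank one, since it maps $\Psi$ to the constant $-\Psi(k)$. As $h(s_2)=0$, Duhamel's formula shows that the integral in (9) equals $-\rho F'(\xi)$.

Suppose that $\mathcal E$ holds for some value of $\xi$ in $[-L,L]$. For $|z|\le20L$, the path with parameter $z$ differs from the path at that value by at most $42L^2/\rho\le42\varsigma$. It therefore stays in $\Omega$, and $|F(z)|\le e^N$ by (6). We apply Lemma 3(i) with $R=L$ and $y=L^{123}$. The exceptional probability is at most $L^{-111}+\mathbb P(|\xi|>L)$, which proves the claim.

Divide each of $I=[r-\delta,r]$ and $I'=[r,r+\delta]$ into $L^{95}$ cells of length $L^{-100}$, and put $\eta=L^{-1100}$. We use (9) in the following cases:

- $J$ is a cell of $I$, and $(s_1,s_2)=(0,r)$;
- $J$ is a cell of $I'$, and $(s_1,s_2)=(r,t)$;
- $J=[r,r+\eta]$, and $(s_1,s_2)=(0,t)$.

With probability at least $1-L^{-10}$, the event $\mathcal E$ and all these inequalities hold. The rest of the proof is deterministic, and we assume that $|\psi(r)|,|\varphi(r)|\ge e^{-L}$.

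*Step 2: regularity of $\psi$.* Let $\Lambda=K(I)$, $m=\sup_I|\psi|$ and $m_*=\sup_{s\in I}\|\Psi_s\|_\Lambda$. For $s\in I$ we have $\|\partial_s\Psi_s\|_\Lambda\le4L^4m_*$. Every $b\in\Lambda$ equals $K_s$ for some $s\in I$. Hence $m_*\le m+4L^4\delta\,m_*$, and so $m_*\le2m$.

Since $|\Lambda|\ge L^{-16}$, Lemma 3(ii) on the disc $\Omega$ yields
$$
|\partial_b\Psi_s(b)|\le L^{29}m\qquad\text{for }s\in I,\ \operatorname{dist}(b,\Lambda)\le L^{-29}. \tag{10}
$$
It follows that $|\psi(s)-\psi(s')|\le L^{32}m|s-s'|^{1/3}$ on $I$. On a cell where $|\psi|$ attains its maximum, $\psi$ therefore has constant sign and $|\psi|\ge m/2$. On that cell we also have $G(r,s)\ge1/2$ and $e^{-V_s}\ge1/L$. The left side of (9) is then at least $L^{-101}m/8$, which gives
$$
m\le L^{325}|\psi(r)|. \tag{11}
$$

The polynomial $\Psi_r$ has degree less than $d$ and is bounded by $2m$ on $\Lambda\subset[0,aL]$. Lagrange interpolation at equally spaced points of $\Lambda$, together with (11), proves (8).

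For $s\in[r,r+\eta]$, the point $K_s$ lies in the interval $|b-K_r|\le L^{-355}$. On this interval, (10) and (11) give $|\Psi_r(b)-\psi(r)|\le|\psi(r)|/L$. Applying (4) on the same interval, we obtain
$$
|\psi(s)-\psi(r)|\le\tfrac12|\psi(r)|\qquad\text{for }s\in[r,r+\eta]. \tag{12}
$$

*Step 3: regularity of $\varphi$.* Let $r_1=r+\delta$, $\mathcal B=\mathcal A_{K_{r_1}}$ and $m'=\sup_{I'}|\varphi|$. The function
$$
\chi(z)=\big(U(t,r_1)\,e^{(r_1-z)\mathcal B}1\big)(K_t)
$$
is entire and bounded by $e^N$ for $|z-r_1|\le20$. The operator $\mathcal A_{K_v}-\mathcal B$ maps $\Psi$ to the constant $\int_{K_v}^{K_{r_1}}\Psi$. Duhamel's formula therefore gives, for $s\in I'$,
$$
\varphi(s)=\chi(s)+\int_s^{r_1}\varphi(v)\,j(v,s)\,\mathrm dv,\qquad j(v,s)=\int_{K_v}^{K_{r_1}}e^{(v-s)\mathcal B}1 .
$$
Here $|j|\le2L$ and $|\partial_sj|\le8L^5$. Thus $\sup_{I'}|\chi|\le2m'$, and Lemma 3(ii) gives $|\chi'|\le L^{18}m'$ on $I'$. Differentiating the identity gives $|\varphi'|\le L^{19}m'$ on $I'$.

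We now apply (9) on a cell where $|\varphi|$ is maximal, and use $G(s,r)\ge1/2$. As in Step 2, this gives $m'\le L^{325}|\varphi(r)|$. Consequently,
$$
|\varphi(s)-\varphi(r)|\le\tfrac12|\varphi(r)|\qquad\text{for }s\in[r,r+\eta]. \tag{13}
$$

*Step 4: conclusion.* By (12), (13) and the last case of (9),
$$
\frac{\eta}{8L}\,|\varphi(r)\psi(r)|\le\frac{L^{123}}\eta\big(|G(t,0)|+2e^{-N}\big).
$$
Since $|\varphi(r)\psi(r)|\ge e^{-2L}$, the term containing $e^{-N}$ can be absorbed into the left side. This proves (7). ∎

**Corollary 1.** *For all $T\ge1$, we have $\mathbb EX_T^2\le C(T+1/\tau)^{14}$ and*
$$
\gamma_\alpha\ge\frac dT\Big(\mathbb EX_T-C\log(2+T+1/\tau)\Big). \tag{14}
$$
*Moreover, for all $n\ge1$,*
$$
\gamma_\alpha\ge\frac1n\Big(\mathbb E\log\|\Phi(n,0)\mathbf e\|-C_d\log(2+n+1/\tau)\Big). \tag{15}
$$

*Proof.* Let $M\ge\max(T,1/\tau)$ be a large integer, and put $L=M^7$. Divide $[0,T]$ into $M^6$ equal pieces with endpoints $t_i$. On $\mathcal E_M$, (6) gives $X_T\le M^6$ and $G(t_{i+1},t_i)\ge1/2$ for all $i$.

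Apply Lemma 4 successively with $(r,t)=(t_i,t_{i+1})$, $i\ge1$. Outside the exceptional events, induction gives $|G(t_i,0)|\ge(2L^C)^{-i}\ge e^{-L}$ for all $i\le M^6$. Hence
$$
\mathbb P(|X_T|>M^7)\le M^{-60}. \tag{16}
$$
This holds for every such $M$, so summing over $M$ proves the moment bound.

Next, let $M$ be the smallest integer admissible for the horizon $2T$, and apply Lemma 4 with $L=M^7$ and $(r,t)=(T,2T)$. By (16) and stationarity, both (7) and (8) hold outside an event of probability $3M^{-60}$. All the logarithms in (7) have $L^2$ norm at most $CM^7$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(1)$ to their expectations. Thus
$$
\mathbb EX_{2T}\ge2\,\mathbb EX_T-C\log(2+T+1/\tau).
$$
Divide by $2T$ and iterate along the horizons $2^iT$. The errors sum to at most $CT^{-1}\log(2+T+1/\tau)$, and (3) gives (14).

Finally, take $T=dn$. We have $\big|\log\|\Phi(n,0)\mathbf e\|\big|\le\int_0^n\|\mathbf A(\kappa)\|$, and the right side has $L^2$ norm at most $C_dn$. Taking logarithms and expectations in (8) in the same way, and inserting the result in (14), gives (15). ∎

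## 4 Analysis of the Lyapunov Exponent

### 4.1 High Smoothness

By Corollary 1, it is enough to find one horizon at which $\mathbb EX_T$ exceeds a multiple of $\log T$, uniformly for large $d$. We find it in the limit $d\to\infty$, where $K$ becomes a Brownian motion and the damping disappears. Let $\mu(\mathrm dx)=\mathrm dx/(\pi(1+x^2))$.

**Lemma 5.** *Let $F$ be entire of order less than one, with $F(0)=1$ and zeros $\lambda_j$. Then for every $R>0$,*
$$
\int_{\mathbb R}\log|F(Rx)|\,\mu(\mathrm dx)\ge\frac12\sum_j\log\big(1+R^2/|\lambda_j|^2\big).
$$

*Proof.* Hadamard's theorem gives $F(\lambda)=\prod_j(1-\lambda/\lambda_j)$, with $\sum_j|\lambda_j|^{-\beta}<\infty$ for some $\beta<1$. The positive parts of $\log|1-Rx/\lambda_j|$ therefore sum to $O(|x|^\beta)$, and we may integrate term by term. By the Poisson formula,
$$
\int\log|x-z|\,\mu(\mathrm dx)=\log\big|\operatorname{Re}z+i(1+|\operatorname{Im}z|)\big|\ge\tfrac12\log(1+|z|^2).
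$$
Take $z=\lambda_j/R$ and subtract $\log|z|$. ∎

Let $B$ be a standard Brownian motion on $[0,1]$. Define the random entire function $\mathcal G(\lambda)=\Psi_1(B_1)$, where
$$
\partial_t\Psi_t(b)=\lambda\int_{B_t}^b\Psi_t,\qquad\Psi_0=1.
$$
Let $Z=2\varsigma\tau^{-1/2}e^{-u(0)}$ be independent of $B$, and put $q(\lambda)=\mathbb E\log|\mathcal G(Z\lambda)|$.

**Lemma 6.** *We have $\sup_{\lambda\ge1}q(\lambda)/\log(2+\lambda)=\infty$.*

*Proof.* Let $H$ be the $\frac13$-Hölder seminorm of $B$. Apply Lemma 2 with $\varepsilon=0$ on $n=\lceil|\lambda|^{3/4}\rceil$ equal subintervals, with $p=n^{1/3}$. Each oscillation is at most $Hn^{-1/3}$, so
$$
\log|\mathcal G(\lambda)|\le2(1+H)(1+|\lambda|^{3/4}),\qquad\lambda\in\mathbb C. \tag{17}
$$
Thus $\mathcal G$ has order at most $3/4$. Also $\mathcal G(0)=1$.

We next show that $\mathcal G$ is not a polynomial. By the Picard series, its $m$-th Taylor coefficient $c_m(B)$ is a homogeneous polynomial functional of degree $m$ in the path. Write $B_t=B^\circ_t+\xi t$, where the Brownian bridge $B^\circ$ and the normal variable $\xi$ are independent. Given $B^\circ$, the coefficient $c_m(B)$ is a polynomial in $\xi$. Its $\xi^m$ coefficient is the value of $c_m$ on the path $t\mapsto t$.

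For that path, the functions $Y_j(t)=(\partial_b^j\Psi_t)(t)$ satisfy
$$
Y_0'=Y_1,\qquad Y_j'=\lambda Y_{j-1}+Y_{j+1}\ \ (j\ge1),\qquad Y_j(0)=\mathbf 1_{\{j=0\}}.
$$
Counting Dyck paths gives $Y_0(1)=\sum_m\lambda^m/(m!\,(m+1)!)$, in which no coefficient vanishes. Hence, almost surely, $c_m(B)\ne0$ for every $m$. Since its order is less than one, $\mathcal G$ then has infinitely many zeros $\lambda_j$.

By Lemma 5 and Fubini's theorem, which (17) justifies,
$$
\int q(Rx)\,\mu(\mathrm dx)\ge\frac12\,\mathbb E\sum_j\log\big(1+R^2Z^2/|\lambda_j|^2\big).
$$
By Fatou's lemma, the right side divided by $\log R$ tends to infinity as $R\to\infty$. The function $q$ is even, because $-B$ has the same law as $B$, and it is bounded above on $[-1,1]$ by (17). If the claim were false, the left side would therefore be at most $O(\log R)$, a contradiction. ∎

**Theorem 1.** *For every $\varsigma>0$ and $\tau>0$, there exist constants $0<c\le C<\infty$ and $\alpha_0$ such that*
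$$
c\,\alpha\le\gamma_\alpha\le C\,\alpha\qquad\text{for all }\alpha\ge\alpha_0 .
$$
*For these $\alpha$, the deep Matérn process (1) grows exponentially almost surely and has no stationary solution.*

*Proof.* For a standard Brownian motion $B$ independent of $V_0$, we can write
$$
a(V_t-V_0)=-a\theta\int_0^tV_s\,\mathrm ds-a\varsigma\sqrt{2\theta}\,B_t .
$$
As $d\to\infty$, we have $a\theta\to0$ and $a\varsigma\sqrt{2\theta}\to2\varsigma\tau^{-1/2}$. Hence $K-K_0$ converges in law to $ZB$ in $C[0,T]$ for each fixed $T$, while $\varepsilon\to0$ and $\varepsilon K_0\to0$.

After translating $b$ by $K_0$, the Picard series shows that $G(T,0)$ is a continuous function of $(K-K_0,\varepsilon,\varepsilon K_0)$. By Brownian scaling, $G(T,0)$ therefore converges in law to $\mathcal G(ZT^{3/2})$. The moment bound of Corollary 1 is uniform in $d$, so
$$
\lim_{d\to\infty}\mathbb EX_T=q(T^{3/2})\qquad\text{for every }T\ge1.
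$$

By Lemma 6 we can fix $T\ge1$ such that $q(T^{3/2})\ge C\log(2+T+1/\tau)+2$, where $C$ is the constant in (14). Then (14) gives $\gamma_\alpha\ge d/T$ for all large $d$.

For the upper bound, apply Lemma 2 on $b\in[0,\infty)$, with $\lambda=p=1$, over successive unit time intervals. On polynomials of degree less than $d$, the norm $[\,\cdot\,]_t$ is within a factor $e^{K_t}$ of a fixed norm. Hence $\gamma_\alpha\le d\,(1+2\,\mathbb E\omega)$, where $\omega$ is the oscillation of $K$ on $[0,1]$. Since $\omega\le e^{\max_{[0,1]}|V|}\operatorname{osc}_{[0,1]}(aV)$ and $a^2\theta\le2/\tau$, the mean $\mathbb E\omega$ is bounded in $d$.

The last assertion follows from Proposition 1. ∎

**Remark 1.** At every instant, all eigenvalues of the drift equal $-\kappa$, which is of order $-\sqrt\alpha$. Thus the frozen system becomes more strongly damped as $\alpha$ grows, while the actual system becomes more unstable. This happens however small and however slow the fluctuations of the length scale are.

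### 4.2 Fixed Smoothness

Instability also occurs at the orders that are used in practice.

**Theorem 2.**

*(a) We have $\gamma_0<0$ for all $\varsigma$ and $\tau$.*

*(b) For every sufficiently large $\varsigma$, there is a $\tau$ such that $\gamma_1>0$.*

*(c) If $\alpha\ge2$ and $\varsigma^2>\frac12\log\frac{3(\alpha+1)}{\alpha-1}$, then $\gamma_\alpha>0$ for all sufficiently small $\tau$. In particular, $\varsigma^2>\log3$ suffices for every $\alpha\ge2$.*

*Proof of (a).* The equation is scalar, so $\gamma_0=-\mathbb E\kappa$.

*Proof of (b).* In this part, $\varsigma\ge1$ and all constants are absolute. Measure time in units of $\tau$. The homogeneous equation becomes
$$
x''+2\lambda kx'+\lambda^2k^2x=0,\qquad\lambda=\sqrt3\,\tau, \tag{18}
$$
where $-\log k$ is an OU process with rate one and variance $\varsigma^2$.

For any real $\lambda$, the transition matrix of (18) multiplied by $\exp(\lambda\int_0^tk)$ has determinant one. Let $\Gamma(\lambda)$ be its Lyapunov exponent. For $\lambda>0$,
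$$
\tau\gamma_1=\Gamma(\lambda)-\lambda e^{\varsigma^2/2}.
$$
Time reversal changes the sign of $\lambda$ in (18) and preserves the law of $k$. A $2\times2$ matrix of determinant one has the same norm as its inverse. Hence $\Gamma$ is even.

Suppose that $\gamma_1\le0$ for every $\tau$. Then
$$
\Gamma(\lambda)\le|\lambda|e^{\varsigma^2/2}\qquad\text{for all }\lambda\in\mathbb R. \tag{19}
$$
For complex $\lambda$, let $x$ solve (18) with $x(0)=0$ and $x'(0)=1$. Put $z=x\exp(\lambda\int_0^tk)$ and $F_n(\lambda)=z(n)/n$. The function $F_n$ is entire, and $F_n(0)=1$.

We first bound $F_n$. Let $H_i$ be the $\frac13$-Hölder seminorm of $k$ on $[i,i+1]$, and divide this interval into $p=\lceil|\lambda|^{3/4}\rceil$ equal windows. On a window starting at $s$, put $\Delta=\lambda(k-k_s)$ and $w=z'-\Delta z$. Then
$$
z'=w+\Delta z,\qquad w'=-\Delta z',\qquad|\Delta|\le H_i\,p.
$$
By Grönwall's inequality for $p|z|+|w|$, the quantity $p|z|+|z'|$ grows by a factor of at most $\exp(2(1+H_i)^2)$ over the window. Thus
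$$
\log|F_n(\lambda)|\le2(1+|\lambda|^{3/4})\sum_{i<n}(1+H_i)^2,\qquad\mathbb E(1+H_i)^2\le e^{C\varsigma^2}. \tag{20}
$$

We next count the zeros of $F_n$. Put $S=\lceil100e^{4\varsigma^2}\rceil$ and $\lambda_0=10e^{-\varsigma^2}/S$. Call a time block of length $3S$ *good* if
$$
\lambda_0\int_{\text{block}}k\le1\qquad\text{and}\qquad\int_{\text{middle third}}k^2\ge\tfrac12Se^{2\varsigma^2}.
$$
By Markov's inequality, the first condition fails with probability at most $30e^{-\varsigma^2/2}$. We have $\mathbb Ek^2=e^{2\varsigma^2}$ and $\operatorname{Cov}[k_0^2,k_t^2]\le e^{8\varsigma^2-|t|}$. By Chebyshev's inequality, the second condition fails with probability at most $0.08$. For large $\varsigma$, a block is thus good with probability at least $1/2$.

On a good block, (18) with $\lambda=\lambda_0$ reads $(Px')'+P\lambda_0^2k^2x=0$, where $P=\exp(2\lambda_0\int k)\in[1,e^2]$ and the integral starts at the left end of the block. If $x$ had no zero in the interior, Picone's identity would give
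$$
\int P\lambda_0^2k^2h^2\le\int Ph'^2
$$
for every Lipschitz $h$ vanishing at the ends. For the trapezoid that equals one on the middle third, this says $50/S\le2e^2/S$, which is false. Therefore, for $n=3Sm$, the expected number of zeros of $x$ in $(0,n)$ is at least $m/2$.

The Prüfer angle of $(x,x')$ crosses multiples of $\pi$ only upwards in time. Its value at time $n$ is continuous in $\lambda$ and lies in $(0,\pi/2)$ at $\lambda=0$. Hence $F_n$ has at least as many zeros in $(0,\lambda_0]$ as $x$ has in $(0,n)$ at $\lambda=\lambda_0$. Lemma 5 now gives
$$
\int\frac1n\,\mathbb E\log|F_n(\lambda_0y)|\,\mu(\mathrm dy)\ge\frac{\log2}{12S}=\frac{\log2}{120}\,\lambda_0e^{\varsigma^2}.
$$

Let $n\to\infty$. By (19), (20) and the reverse Fatou lemma,
$$
\frac{\log2}{120}\,\lambda_0e^{\varsigma^2}\le\int\min\Big\{\lambda_0|y|e^{\varsigma^2/2},\ e^{C\varsigma^2}(1+|y|^{3/4})\Big\}\,\mu(\mathrm dy).
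$$
Use the first bound for $|y|\le e^{C'\varsigma^2}$ and the second elsewhere. For a large absolute constant $C'$, the second part contributes at most $\lambda_0$. We obtain $e^{\varsigma^2}\le C\varsigma^2e^{\varsigma^2/2}$, which fails for large $\varsigma$.

*Proof of (c).* In this part, $\tau\le1$ and constants may depend on $d$ and $\varsigma$. The matrix $\bar{\mathbf A}=\mathbb E\mathbf A(\kappa)$ has characteristic polynomial $\sum_jp_jz^{d-j}$, where $p_j=\binom dja^je^{j^2\varsigma^2/2}$. If all its roots had non-positive real parts, the Routh–Hurwitz criterion would give $p_1p_2\ge p_3$. This is the inequality $e^{2\varsigma^2}\le3d/(d-2)$, which we have excluded.

Hence the largest real part $\bar\gamma$ of an eigenvalue of $\bar{\mathbf A}$ is positive. Since $\mathbf e$ is a cyclic vector of $\bar{\mathbf A}$, we have for $n\ge1$
$$
c\,e^{\bar\gamma n}\le\|e^{n\bar{\mathbf A}}\mathbf e\|\le\|e^{n\bar{\mathbf A}}\|\le Cn^de^{\bar\gamma n}.
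$$

Put $\mathbf S(t)=\int_0^t(\mathbf A(\kappa)-\bar{\mathbf A})$. Correlations of square-integrable functions of $u$ are bounded by $e^{-|t|/\tau}$. Thus $\mathbb E\|\mathbf S(t)\|^2\le C\tau$ for $t\le1$, and $\int_0^1\|\mathbf A(\kappa)\|\le C$ outside an event of probability $C\tau$. Variation of constants and integration by parts give
$$
\Phi(1,0)-e^{\bar{\mathbf A}}=\mathbf S(1)\Phi(1,0)+\int_0^1e^{(1-s)\bar{\mathbf A}}\big(\bar{\mathbf A}\mathbf S-\mathbf S\mathbf A(\kappa)\big)\Phi(s,0)\,\mathrm ds .
$$
Consequently, $\|\Phi(1,0)-e^{\bar{\mathbf A}}\|\le\tau^{1/4}$ outside an event of probability $C\tau^{1/4}$.

Take $n=\lceil\log^2(1/\tau)\rceil$ and let $\tau\to0$. With probability tending to one, the last bound holds on each of the first $n$ unit intervals. Expanding the product then gives
$$
\|\Phi(n,0)-e^{n\bar{\mathbf A}}\|\le Cn^de^{\bar\gamma n}\big[(1+Cn^d\tau^{1/4})^n-1\big]=o(e^{\bar\gamma n}).
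$$
Since $\log\|\Phi(n,0)\mathbf e\|$ has $L^2$ norm $O(n)$, its mean is at least $(\bar\gamma-o(1))n$. The error term in (15) is $o(n)$, so $\liminf_{\tau\to0}\gamma_\alpha\ge\bar\gamma>0$. ∎

**Remark 2.** The instability comes from the choice of state. For constant $\kappa$, the coordinates $\kappa^{-j}D^jf$ turn (1) into
$$
\mathrm d\tilde{\mathbf f}=\kappa\,\mathbf A(1)\,\tilde{\mathbf f}\,\mathrm dt+c_\alpha\,\sigma\sqrt\kappa\;\mathbf e\,\mathrm dW .
$$
Letting $\kappa$ vary in this equation instead gives a different state-space DGP, which is a time-warping model in the sense of Sampson and Guttorp (1992). Its transition matrix is $\exp(\mathbf A(1)\int_s^t\kappa)$. Its exponent is therefore $-\mathbb E\kappa<0$ for every $\alpha$ and all hyperparameters.

## 5 Conclusion

We have shown that a Hurwitz drift and stationary parents do not make the deep Matérn process stable. For all hyperparameters, the process grows exponentially at a rate of order $\alpha$ once $\alpha$ is large, and every $\alpha\ge1$ is unstable for some hyperparameters. The state-space and batch constructions can therefore differ qualitatively on long horizons. The alternative state in Remark 2 removes the problem without increasing the state dimension.

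The results concern the two-layer prior and extrapolation from it. They make no claim about regression accuracy within the observed interval. The proofs also give no useful numerical value for $\alpha_0$. It would be of interest to determine this threshold, and to decide whether $\gamma_\alpha/\alpha$ converges.

## Appendix A Proof of Proposition 1

Write $\gamma=\gamma_\alpha$ and fix $\epsilon>0$. Choose $T$ such that $\mathbb E\log\|\Phi(T,0)\|\le(\gamma+\epsilon/2)T$. Submultiplicativity and the ergodic theorem on blocks of length $T$ give, almost surely,
$$
\|\Phi(t,s)\|\le C_\epsilon\, e^{\gamma(t-s)+\epsilon(|t|+|s|)}\qquad\text{for all }s\le t, \tag{21}
$$
with a finite random constant $C_\epsilon$. By stationarity and integrability of their logarithms, the suprema over $[n,n+1]$ of $\kappa$, $\sigma$ and $\|\Phi(\cdot,n)^{\pm1}\|$ are $e^{o(|n|)}$.

Suppose that $\gamma<0$, and extend $W$ to the real line. By (21), the integral $\int_{-\infty}^t\Phi(t,s)\,c_\alpha\sigma\kappa^{\alpha+1/2}\mathbf e\,\mathrm dW(s)$ converges and defines a stationary solution. The difference of two solutions solves the homogeneous equation, so it tends to zero.

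Suppose that $\gamma>0$, and condition on $(u,\sigma,\mathbf f(0))$. Then $\mathbf f$ is Gaussian. By (21), the Itô isometry and Doob's inequality, the conditional second moment of $\sup_{[n,n+1]}\|\mathbf f\|$ is at most $e^{2\gamma n+o(n)}$. The Borel–Cantelli lemma gives the upper bound.

For the lower bound, let $\delta_n=c_d/(1+\max_{[n,n+1]}\kappa)$ with $c_d>0$ small. After rescaling $[n,n+\delta_n]$ to the unit interval, the homogeneous equation is a small perturbation of $x^{(d)}=0$. Equivalence of norms on polynomials then gives, for every homogeneous solution,
$$
\sup_{[n,n+\delta_n]}|x_0|\ge c'_d\,\delta_n^d\,\|\mathbf x(n)\|.
$$
Hence there are times $t_n\in[n,n+1]$, depending only on $u$, at which the first row of $\Phi(t_n,1)$ has norm at least $e^{\gamma n-o(n)}$.

A system in companion form with a positive input coefficient is controllable, so the conditional covariance of $\mathbf f(1)$ is positive definite. The conditional standard deviation $s_n$ of $f(t_n)$ is therefore at least $e^{\gamma n-o(n)}$. The conditional probability that $|f(t_n)|\le s_n/n^2$ is at most $n^{-2}$, and the Borel–Cantelli lemma completes the proof. ∎
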